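# The Exact Duality Gap of Maximum Margin Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Wang and Zhang analyze their cutting plane algorithm for *maximum margin clustering (MMC)* by tracking a *Lagrangian dual* of the clustering problem. Since MMC is non-convex, this dual may lie far below the optimum. In this paper we determine how far. Let the samples lie in the unit ball and let $C$ be the weight of the average loss. For every $C\ge24$, over all sample sizes and dimensions, the worst ratio between the optimum and the dual value is exactly that of the uniform distribution on a circle, which is asymptotic to $\frac32(C/\pi)^{2/3}$. More generally, for $1\le d\le C/24$, the worst data with dual value at most $d$ are uniform on a sphere in $\mathbb R^{\lfloor 2d\rfloor}$, and the worst optimum jumps at every half-integer $d$. We also show that the dual can be rounded in time linear in the size of the data, with a guarantee that is NP-hard to improve at every level of the objective. Finally, for every sufficiently large $r$, an approximation ratio $r$ can be reached with exponential cost $\exp(O(C/r^{3/2}))$, and this exponent is optimal under Gap-ETH.

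## 1 Introduction

Clustering looks for the groups hidden in an unlabeled dataset. *Maximum margin clustering* [18] chooses the labeling on which a *support vector machine* would reach its smallest objective value. This problem is non-convex, and the first methods for it relied on *semi-definite programming (SDP)* [18, 17].

*Zhao et al.* [19] eliminated the labels and solved the remaining problem with a cutting plane algorithm, *CPMMC*. To measure its progress, they wrote down a Lagrangian dual and followed its value as constraints are added. Their argument links this value to the clustering objective through weak duality, which bounds it from one side only. This leaves a natural question: *given the dual value $D$, how large can the true optimum $P$ be?*

We answer this question, together with its algorithmic counterpart.

* **The gap.** For $1\le d\le C/24$ we compute the supremum of $P$ over all datasets with $D\le d$. It is a discontinuous function of $d$. If $D<1$ then $P\le2D$, whereas $D=1$ already allows $P\sim\frac32(C/\pi)^{2/3}$. The cause is a rank bound: the dual *value* limits the *dimension* in which the relaxation can outperform a hyperplane.
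* **Polynomial time.** Rounding the dual yields a hyperplane of objective at most $(1+\epsilon)\,C\,\Gamma(P/C)$ for an explicit function $\Gamma$. Improving on $\Gamma$ at any point of $(0,1)$ is NP-hard.
* **Beyond polynomial time.** For all sufficiently large $r$, the exponent of the time needed for ratio $r$ is $\Theta(C/r^{3/2})$, assuming Gap-ETH.

Section 2 recalls the problem and the closest earlier results. Section 3 presents the rank bound and the rounding algorithms, and section 4 derives the gap and the running times. Section 5 constructs hard datasets, and section 6 concludes.

## 2 Notations and Related Works

**2.1 Maximum Margin Clustering and Its Dual** Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^N$ be the samples, after any feature map, and let $\ell(t)=(1-|t|)_+$. As in the analysis of [19], we omit the bias and the class balance constraint; section 3.2 restores them. The MMC problem is

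$$(2.1)\qquad P=\min_{\mathbf w}F(\mathbf w),\qquad F(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cn\sum_{i=1}^n\ell(\mathbf w^T\mathbf x_i).$$

The dual in [19, Eqs. (4.23)–(4.27)] has a multiplier $\lambda_{\mathbf c}\ge0$ for each constraint $\mathbf c\in\{0,1\}^n$ in the working set, with $\sum\lambda_{\mathbf c}\le C$. When all constraints are present, $\boldsymbol\alpha=\frac1n\sum\lambda_{\mathbf c}\mathbf c$ ranges over $[0,C/n]^n$. The multipliers called $\delta_i$ there are best set to zero, and the dual becomes

$$(2.2)\qquad D=\sup\Big\{\sum_{i=1}^n\Big(\alpha_i-\frac{\alpha_i^2}{4\gamma_i}\Big):\ 0\le\alpha_i\le\frac Cn,\ \gamma_i\ge0,\ 2\sum_{i=1}^n\gamma_i\mathbf x_i\mathbf x_i^T\preceq I\Big\},$$

with $0/0=0$. No working set gives a dual value above $D$.

Without bias and balance, the SDP of *Xu et al.* [18] also has value $D$. It minimizes $\max_{\boldsymbol\alpha}\{\sum\alpha_i-\frac12\sum\alpha_i\alpha_jM_{ij}\mathbf x_i^T\mathbf x_j\}$ over correlation matrices $M$. Exchanging the two optimizations and dualizing $M_{ii}=1$ with multiplier $\alpha_i^2/(4\gamma_i)$ gives (2.2).

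**2.2 Rounding and Hardness** For the hard margin problem, *Luo et al.* [11] showed that the worst SDP ratio has order $n^2$, using Gaussian rounding and equally spaced planar vectors. *Karnin et al.* [9] used Gaussian rounding to keep a fraction $\alpha$ of the optimal hard margin on all but an $O(\alpha)$ fraction of the samples. They also gave an exact algorithm that is exponential in the inverse squared margin, and ruled out a polynomial time approximation scheme. The anti-concentration estimate behind these roundings is also the source of the exponent $2/3$ in our upper bounds, but it does not give the exact gap.

At the other extreme, for small $C$, problem (2.1) reduces to maximizing $\sum_i|\mathbf u^T\mathbf x_i|$ over unit vectors. There the SDP loses a factor of at most $\sqrt{\pi/2}$ [14, 13], and *Briët et al.* [5] proved this factor optimal. Our proof of theorem 5.1 uses their reduction and decoding argument, which build on [8].

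Exact gap curves are known for Max-Cut [15], and improved rounding of low rank SDP solutions appears in [2, 4]. The classical rank bound [16] depends on the number of constraints, whereas the one used here depends on the optimal value. To our knowledge, neither the worst gap nor the approximability of (2.1) for general $C$ has been determined.

**2.3 Notations** We assume $\|\mathbf x_i\|\le1$. For samples of norm at most $R$, replace $C,P,D$ by $CR^2,PR^2,DR^2$; the ratios $P/D$, $P/C$ and $D/C$ do not change. Each sample has at most $s$ non-zero features.

Let $Z_k$ be the first coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\mathbb R^k$, and let $Z_\infty$ be standard normal. Define

$$\psi_k(t)=\mathbb E\,\ell(tZ_k),\qquad t\ge0 .$$

Each $\psi_k$ is convex and non-increasing, with $\psi_k(0)=1$. For $j<k\le\infty$, projecting onto $j$ coordinates shows that

$$(2.3)\qquad Z_k\overset{d}{=}\varrho Z_j,\qquad \varrho\ge0\text{ independent of }Z_j,\quad\mathbb E\varrho^2=1,\quad\mathbb E\varrho<1 .$$

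For $2\le k<\infty$, the density of $Z_k$ on $|z|<\sqrt k$ is $p_k(1-z^2/k)^{(k-3)/2}$, with $p_2=1/(\pi\sqrt2)$. Integrating $|z|$ against it gives, for $kt^2\ge1$,

$$(2.4)\qquad p_k=\frac{k-1}{2k}\,\mathbb E|Z_k|,\qquad-\psi_k'(t)=\mathbb E|Z_k|\,\Big[1-\Big(1-\frac1{kt^2}\Big)^{(k-1)/2}\Big].$$

The function $(1-\psi_\infty(t))/t$ is positive and non-increasing. Hence $t^2=1-\psi_\infty(t)$ has one positive root $t_0\approx0.72$, and $t^2\ge1-\psi_\infty(t)$ for $t\ge t_0$. Put

$$(2.5)\qquad\Gamma(\delta)=\min_{t\ge t_0}\{\delta t^2+\psi_\infty(t)\},\qquad\delta_0=-\frac{\psi_\infty'(t_0)}{2t_0}\le\frac12 .$$

By convexity, the restriction $t\ge t_0$ can be dropped when $\delta\le\delta_0$. For $\delta\ge\delta_0$ the minimum is at $t_0$, so $\Gamma$ is affine there and $\Gamma(1)=1$. As $\delta\to0$, $\Gamma(\delta)\sim\frac32(\delta/\pi)^{1/3}$.

## 3 Maximum Margin Clustering via Dual Rounding

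In this section we rewrite the dual as a problem over matrices, show that a suitable matrix has low rank, and turn that matrix into a hyperplane.

**3.1 Low Rank Solutions and Their Rounding** For $W\succeq0$ write $\rho_i=(\mathbf x_i^TW\mathbf x_i)^{1/2}$.

**THEOREM 3.1.** *The dual value satisfies*

$$(3.6)\qquad D=\min_{W\succeq0}\ \frac12\operatorname{tr}W+\frac Cn\sum_{i=1}^n\ell(\rho_i).$$

*Proof.* A zero sample contributes $C/n$ to both sides, so we may assume there is none. The right side is the value of the convex program that minimizes $\frac12\operatorname{tr}W+\frac Cn\sum(1-t_i)_+$ over $W\succeq0$ and $t_i^2\le\mathbf x_i^TW\mathbf x_i$. The point $W=I$, $\mathbf t=0$ is strictly feasible, so strong duality holds.

Give the constraints multipliers $\gamma_i\ge0$. The terms in $W$ have infimum zero if $2\sum\gamma_i\mathbf x_i\mathbf x_i^T\preceq I$, and $-\infty$ otherwise. The terms in $t_i$ give

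$$\inf_t\Big\{\frac Cn(1-t)_++\gamma_it^2\Big\}=\max_{0\le\alpha\le C/n}\Big\{\alpha-\frac{\alpha^2}{4\gamma_i}\Big\}.$$

This is (2.2). $\square$

To control the rank, we replace the loss in (3.6) by its tangent at $\rho=1$, taken in the variable $\rho^2$:

$$(3.7)\qquad D'=\min_{W\succeq0}\ \frac12\operatorname{tr}W+\frac C{2n}\sum_{i=1}^n(1-\rho_i^2)_+ .$$

For all $\rho\ge0$,

$$(3.8)\qquad\tfrac12(1-\rho^2)_+\le\ell(\rho)\le(1-\rho^2)_+,$$

so $D'\le D\le P\le C$.

**THEOREM 3.2.** *Every solution $W$ of problem (3.7) has rank at most $2D'$.*

*Proof.* The optimality conditions provide $\beta_i\in[0,C/n]$ such that $B=\sum\beta_i\mathbf x_i\mathbf x_i^T$ satisfies

$$B\preceq I,\qquad BW=W,\qquad\beta_i(1-\rho_i^2)=\frac Cn(1-\rho_i^2)_+ .$$

Thus $\operatorname{tr}W=\operatorname{tr}BW=\sum\beta_i\rho_i^2$, and so $2D'=\sum\beta_i$. The matrix $B$ is positive semi-definite and acts as the identity on the range of $W$. Therefore

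$$\operatorname{rank}W\le\operatorname{tr}B=\sum\beta_i\|\mathbf x_i\|^2\le2D'.\qquad\square$$

In particular, $P\ge D\ge\frac12$ whenever $C\ge1$: either $W$ has positive rank, or $W=0$ and $D'=C/2$.

If $W$ has rank at most $k$, write $W=UU^T$ with $U\in\mathbb R^{N\times k}$ and draw $\mathbf z$ uniformly from the sphere of radius $\sqrt k$. For $k=\infty$, take $U=W^{1/2}$ and a standard Gaussian $\mathbf z$.

**THEOREM 3.3.** *For every $t\ge0$, the random vector $\mathbf w=tU\mathbf z$ satisfies*

$$(3.9)\qquad\mathbb EF(\mathbf w)\le\frac{t^2}2\operatorname{tr}W+(1-\psi_k(t))\,\frac Cn\sum_{i=1}^n\ell(\rho_i)+C\psi_k(t).$$

*Proof.* We have $\mathbb E\|\mathbf w\|^2=t^2\operatorname{tr}W$, and $\mathbf w^T\mathbf x_i$ is distributed as $t\rho_iZ_k$. It remains to note that

$$\psi_k(t\rho)\le\psi_k(t)+(1-\psi_k(t))\,\ell(\rho).$$

This follows from convexity for $\rho\le1$ and from monotonicity for $\rho\ge1$. $\square$

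**3.2 Restoring the Class Balance Constraint** The full problem of [19] uses $\mathbf w^T\mathbf x_i+b$ and requires $|\sum_i(\mathbf w^T\mathbf x_i+b)|\le l$. Let $P_l$ be its optimum. Translating the data changes only $b$, so we may center them, and the constraint becomes $|b|\le l/n$. For $l\ge n$ the choice $\mathbf w=0$, $b=1$ has objective zero.

**THEOREM 3.4.** *For centered data and $0\le l<n$, $(1-l/n)^2P\le P_l\le P$.*

*Proof.* Taking $b=0$ gives the upper bound. Put $\theta=1-l/n$. For feasible $b$ we have $\ell(u+b)\ge(\theta-|u|)_+=\theta\,\ell(u/\theta)$. Hence the objective at $(\mathbf w,b)$ is at least $\theta^2F(\mathbf w/\theta)$. $\square$

Adding the antipode of every sample centers a dataset without changing $F$ or $D$. Our bounds and examples therefore apply unchanged to centered data with $l=0$, and up to a constant factor for any fixed $l/n<1$.

**3.3 The Algorithms** Both algorithms start by drawing $n'$ samples uniformly with replacement. They then work with this subsample, inside its linear span. They return the candidate with the smallest subsample objective, counting $\mathbf w=0$ as a candidate, and label all $n$ samples by $\operatorname{sign}(\mathbf w^T\mathbf x_i)$.

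| Dual rounding, with accuracy $\epsilon$ and $n'=O(C^3/\epsilon^2)$ |
|---|
| 1. Solve problem (3.6), obtaining $W$ and $D$. |
| 2. Let $t$ attain the minimum in (2.5) for $\delta=D/C$. |
| 3. Draw $O(1/\epsilon)$ candidates from $\mathcal N(0,t^2W)$. |

Table 1: The dual rounding algorithm.

The second algorithm guesses most of the hyperplane and uses an SDP to repair the guess. Let $\Sigma$ be the average of the matrices $\mathbf x_i\mathbf x_i^T$, and let $A=I+m\Sigma$.

| Guided rounding, with effort $1\le m\le C$ and $n'=O(C^3)$ |
|---|
| For each power of two $a\in[\frac12,2C]$, repeat the following $O(e^m)$ times. |
| 1. Draw $\mathbf u\sim\mathcal N(0,a\Sigma A^{-1})$ and set $S=\{i:\lvert\mathbf u^T\mathbf x_i\rvert\le\frac14\}$. |
| 2. Find $V\succeq0$ minimizing $\operatorname{tr}(AV)+\frac C{n'}\sum_{i\in S}(1-16\,\mathbf x_i^TV\mathbf x_i)_+$. |
| 3. Draw $\mathbf g\sim\mathcal N(0,V)$ and form the candidate $t(\mathbf u+\mathbf g)$, where $t=8(C/m)^{1/3}$. |

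Table 2: The guided rounding algorithm.

## 4 Theoretical Analysis

We first determine the duality gap and then analyze the two algorithms. Define

$$\Phi(C,d)=\sup\{P:\ D\le d\},$$

where the supremum runs over finite datasets in the unit ball, of any size and dimension. Two constructions will give the lower bounds.

*Spheres.* Let $d\ge1$ and $k=\lfloor2d\rfloor$. Place the samples on the sphere of radius $\sqrt{k/(2d)}\le1$ in $\mathbb R^k$. The matrix $W=(2d/k)I$ has all $\rho_i=1$, so $D\le d$. Let the empirical distribution converge to the uniform one. Since $\ell$ is Lipschitz, $F$ converges uniformly on the ball $\|\mathbf w\|^2\le2C$, which contains all minimizers. With $t=\|\mathbf w\|/\sqrt{2d}$, the limit is $dt^2+C\psi_k(t)$. Hence

$$(4.10)\qquad\Phi(C,d)\ge\min_{t\ge0}\{dt^2+C\psi_k(t)\}.$$

*Padding.* Add zero samples until they form a fraction $p$ of the data, keeping $C/n$ fixed. This transforms both $P/C$ and $D/C$ by the map

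$$(4.11)\qquad z\mapsto p+(1-p)z .$$

Any rational $p\in[0,1)$ can be reached after duplicating the samples.

**THEOREM 4.1.** *Every dataset satisfies $P\le C\,\Gamma(D/C)$. For each $\delta\in(0,1)$, $\Phi(C,\delta C)/C\to\Gamma(\delta)$ as $C\to\infty$.*

*Proof.* Apply theorem 3.3 with $k=\infty$ to a solution of (3.6). For $t\ge t_0$ we have $1-\psi_\infty(t)\le t^2$, so

$$(4.12)\qquad\mathbb EF(\mathbf w)\le t^2D+C\psi_\infty(t).$$

This proves the inequality.

For $\delta\le\delta_0$, the limit follows from (4.10), since $\psi_k\to\psi_\infty$ uniformly on bounded intervals. For $\delta>\delta_0$, pad the datasets obtained for $\delta_0$. The map (4.11) moves the point $(\delta_0,\Gamma(\delta_0))$ along the segment toward $(1,1)$, and this segment is the graph of $\Gamma$ on $[\delta_0,1]$. $\square$

At a fixed value of $C$, the rank bound gives a stronger and exact result.

**THEOREM 4.2.** *If $D<1$, then $P\le2D$. If $1\le d\le C/24$ and $k=\lfloor2d\rfloor$, then*

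$$(4.13)\qquad\Phi(C,d)=\min_{t\ge0}\{dt^2+C\psi_k(t)\}.$$

*The function $\Phi(C,\cdot)$ jumps at every $d\in\{1,\frac32,2,\dots\}$ in this range.*

*Proof.* Let $W$ solve problem (3.7). If $D<1$, theorem 3.2 gives $W=\mathbf w\mathbf w^T$ for some $\mathbf w$, and (3.8) gives $F(\mathbf w)\le2D'\le2D$.

Now let $d\ge1$ and $D\le d$. By theorem 3.2, $W$ has rank at most $k$. For $t\ge\sqrt2$, inequalities (3.9) and (3.8) give

$$(4.14)\qquad P\le\frac{t^2}2\operatorname{tr}W+\frac Cn\sum_{i=1}^n(1-\rho_i^2)_++C\psi_k(t)\le t^2D'+C\psi_k(t)\le dt^2+C\psi_k(t).$$

This step does not use $d\le C/24$. In view of (4.10), it remains to show that the convex function $dt^2+C\psi_k(t)$ is minimized at some $t\ge\sqrt2$. For $k=2$, (2.4) gives

$$-\psi_2'(\sqrt2)=\frac{2\sqrt2}\pi\Big(1-\frac{\sqrt3}2\Big)>0.12 .$$

For $k\ge3$, (2.3) gives $\mathbb E|Z_k|\ge\sqrt{2/\pi}$, so

$$-\psi_k'(\sqrt2)\ge\sqrt{2/\pi}\,\big(1-e^{-(k-1)/(4k)}\big)\ge\sqrt{2/\pi}\,\big(1-e^{-1/6}\big)>0.12 .$$

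The derivative at $\sqrt2$ is thus less than $2\sqrt2\,d-0.12\,C$, which is negative for $C\ge24d$. This proves (4.13).

For the jumps, let $d=k/2$ and let $t>\sqrt2$ be the minimizer. If $k=2$, then $\Phi(C,1)>2$, while $\Phi(C,d')<2$ for $d'<1$. If $k\ge3$, then (2.3) with $j=k-1$ and Jensen's inequality give

$$dt^2+C\psi_k(t)>d\,(t\,\mathbb E\varrho)^2+C\psi_{k-1}(t\,\mathbb E\varrho).$$

By (4.13), the right side is at least the left limit of $\Phi(C,\cdot)$ at $d$. $\square$

We next show that the circle has the largest ratio of all.

**THEOREM 4.3.** *For every $C\ge24$, the supremum of $P/D$ over all datasets in the unit ball equals*

$$(4.15)\qquad G(C)=\min_{u\ge1}\Big\{\frac{u^2}2+\frac{2C}\pi\Big(\arcsin\frac1u-u+\sqrt{u^2-1}\Big)\Big\}.$$

*It is approached by regular polygons inscribed in the unit circle, and $G(C)\sim\frac32(C/\pi)^{2/3}$ as $C\to\infty$.*

*Proof.* We can write $Z_2=\sqrt2\sin\varphi$ with $\varphi$ uniform. Substituting $u=\sqrt2\,t$ and integrating shows that $G(C)=\min_t\{t^2+C\psi_2(t)\}=\Phi(C,1)$. The sphere construction with $d=1$ gives the lower bound.

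Let $t>\sqrt2$ attain this minimum. If $D<1$, then $P/D\le2<G(C)$. Otherwise put $k=\lfloor2D\rfloor$ and apply (4.14) with $d=D$:

$$\frac PD\le t^2+\frac{2C}k\,\psi_k(t).$$

For $k=2$ this equals $G(C)$. For $k\ge3$, the density of $Z_k$ is at most $p_k\le(k-1)/(2k)$, while the density of $Z_2$ is at least $p_2$ on its support. Since $\int\ell=1$,

$$\frac2k\,\psi_k(t)\le\frac{k-1}{k^2t}\le\frac2{9t}<\frac1{\pi\sqrt2\,t}\le\psi_2(t).$$

Hence $P/D\le G(C)$ in every case. The asymptotic formula follows from $\psi_2(t)\sim p_2/t$. $\square$

For $C<24$ the same inequalities give $P/D\le G(24)<6$. The polygon also shows how little the dual may reveal about a run of CPMMC. On it, every working set has dual value at most $1$, while for fine polygons every hyperplane has objective at least $G(C)-o(1)$.

We turn to running times. We count arithmetic operations. All convex programs are solved in polynomial time, to an accuracy that is absorbed in $\epsilon$ or in the constants.

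**THEOREM 4.4.** *Let $C\ge1$ and $0<\epsilon<1$. Dual rounding takes time $O(sn)+s\cdot\mathrm{poly}(C/\epsilon)$. With probability at least $2/3$, it returns $\mathbf w$ with $F(\mathbf w)\le(1+\epsilon)\,C\,\Gamma(P/C)$.*

*Proof.* Let $\hat F$ be the objective on the subsample. The function $1-\ell$ is 1-Lipschitz and vanishes at zero, so symmetrization and contraction [3, 10] give

$$(4.16)\qquad\mathbb E\sup_{\|\mathbf w\|^2\le2C}|\hat F(\mathbf w)-F(\mathbf w)|=O\big(C\sqrt{C/n'}\big).$$

With probability at least $0.9$, the supremum is at most $\epsilon$. The ball contains the minimizers of $F$. It also contains the output, because $\mathbf w=0$ is a candidate.

Since $P\ge\frac12$, the subsample has optimum, and hence dual value, at most $(1+2\epsilon)P$. By (4.12) and (2.5), each candidate has expected subsample objective at most $(1+2\epsilon)\,C\,\Gamma(P/C)$. By Markov's inequality, with probability at least $0.9$, one of the $O(1/\epsilon)$ candidates is within a factor $1+\epsilon$ of this bound.

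Passing back to $F$ adds at most $\epsilon$, and $C\,\Gamma(P/C)\ge P\ge\frac12$ by theorem 4.1. Dividing $\epsilon$ by a constant gives the stated guarantee.

The Gram matrix of the subsample costs $O(sn'^2)$. The optimization costs $\mathrm{poly}(C/\epsilon)$, and labeling costs $O(sn)$. $\square$

**THEOREM 4.5.** *There is an absolute constant $K$ such that, for $1\le m\le C$, guided rounding returns $\mathbf w$ with $F(\mathbf w)\le K(C/m)^{2/3}P$ with probability at least $2/3$. Consequently, for $C\ge1$, every ratio $r\ge K$ is achieved in time*

$$O(sn)+\big(s+e^{O(C/r^{3/2})}\big)\,\mathrm{poly}(C).$$

*Proof.* By (4.16) and $P\ge\frac12$, subsampling affects only $K$. We therefore regard the subsample as the dataset. Let $\mathbf w^*$ be optimal, and consider the guess $a$ with $P\le a<2P$. Then $\|\mathbf w^*\|^2\le2a$. Write $\|\mathbf v\|_A^2=\mathbf v^TA\mathbf v$ and $Q=a\Sigma A^{-1}$, and note that $Q\preceq(a/m)I$.

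*The guess.* We have $\mathbb E\|\mathbf u\|_A^2=a\operatorname{tr}\Sigma\le a$. So the symmetric set $\mathcal K=\{\mathbf v:\|\mathbf v\|_A^2\le2a\}$ contains $\mathbf u$ with probability at least $\frac12$. We shift it as in the proof of the dual Sudakov inequality [10]. Let $\mathbf y=(m/a)\mathbf w^*$, so that $\mathbf y^TQ\mathbf y\le2m$. Then

$$\Pr(\mathbf u\in Q\mathbf y+\mathcal K)=e^{-\mathbf y^TQ\mathbf y/2}\,\mathbb E\big[\cosh(\mathbf y^T\mathbf u)\,\mathbf 1_{\mathcal K}(\mathbf u)\big]\ge\tfrac12e^{-m}.$$

Moreover $\mathbf w^*-Q\mathbf y=A^{-1}\mathbf w^*\in\mathcal K$. On this event, $\mathbf v=\mathbf w^*-\mathbf u$ therefore satisfies $\|\mathbf v\|_A^2\le8a$, and $\|\mathbf u\|^2\le18a$. Fix such a $\mathbf u$.

*The repair.* At most $2an/C$ samples have $|\mathbf w^{*T}\mathbf x_i|<\frac12$. Every other $i\in S$ has $|\mathbf v^T\mathbf x_i|\ge\frac14$. Thus $\mathbf v\mathbf v^T$ has objective at most $10a$ in step 2.

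Let $V$ be the solution found there, and put $\sigma_i^2=\mathbf x_i^TV\mathbf x_i$. Since $\operatorname{tr}(AV)=\operatorname{tr}V+\frac mn\sum\sigma_i^2$, we obtain

$$\operatorname{tr}V\le10a,\qquad\frac1n\sum_i\sigma_i^2\le\frac{10a}m,\qquad\#\{i\in S:\sigma_i<\tfrac18\}\le\frac{14\,an}C .$$

*The loss.* The samples counted in the last inequality contribute $O(a)$ to $F$. For any other sample, the expected loss is at most $1/t$ times the maximum density of $\mathcal N(\mathbf u^T\mathbf x_i,\sigma_i^2)$ on $[-\frac18,\frac18]$, because $t\ge8$.

* If $i\in S$ and $\sigma_i\ge\frac18$, this density is at most $1/\sigma_i\le512\,\sigma_i^2$.
* If $i\notin S$, it is at most $\sigma_i^{-1}e^{-1/(128\sigma_i^2)}=O(\sigma_i^2)$, and the loss is zero when $\sigma_i=0$.

Therefore

$$\mathbb E_{\mathbf g}F\big(t(\mathbf u+\mathbf g)\big)=O\Big(t^2a+a+\frac{Ca}{mt}\Big)=O\big((C/m)^{2/3}P\big).$$

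By Markov's inequality, each trial is within twice this bound with probability at least $\frac14e^{-m}$, so $O(e^m)$ trials suffice. For the last claim take $m=\max\{1,\,C(K/r)^{3/2}\}$. $\square$

## 5 Hard Datasets

In this section we construct datasets showing that both guarantees are optimal.

**5.1 Can a Polynomial Time Algorithm Beat the Dual?** We use the *smooth label cover* theorem of [8], in the form given in [5]. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{e,v}:[L]\to[L']$, one for each edge $e$ and endpoint $v$. A labeling $h:\mathcal V\to[L]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(h(v))=\pi_{e,v'}(h(v'))$.

For all $\zeta,\chi>0$ there are constants $L,L'$, and a constant $T$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges, even when:

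1. every fiber of every $\pi_{e,v}$ has at most $T$ elements;
2. for each $v$ and $i\ne j$, at most a fraction $\chi$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;
3. for every $\eta>0$, any set containing a fraction $\eta$ of the vertices spans at least a fraction $\eta^2/2$ of the edges.

**THEOREM 5.1.** *For all fixed $\delta\in(0,1)$ and $\epsilon>0$, given a dataset and $C$, it is NP-hard to distinguish $P\le\delta C$ from $P\ge(\Gamma(\delta)-\epsilon)\,C$.*

*Proof.* By padding (4.11) and the continuity of $\Gamma$, it suffices to treat rational $\delta\le\delta_0$. Since $P/C$ is unchanged by normalization, we need not keep the samples in the unit ball.

Let $H$ be the space of vectors $\mathbf w=(\mathbf w_v)_{v\in\mathcal V}$, with $\mathbf w_v\in\mathbb R^L$, such that

$$(5.17)\qquad\sum_{i\in\pi_{e,v}^{-1}(j)}\mathbf w_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}\mathbf w_{v'}(i)\qquad\text{for all }e=\{v,v'\}\in\mathcal E,\ j\in[L'].$$

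For each $v$ and $\boldsymbol\sigma\in\{\pm1\}^L$, take the vector with $\boldsymbol\sigma$ in block $v$ and zeros elsewhere, and use its orthogonal projection onto $H$ as a sample. Set $C=|\mathcal V|/(2\delta)$. The minimum of $F$ is attained in $H$, where

$$F(\mathbf w)/C=\delta t^2+\mathbb E_v\mathbb E_{\boldsymbol\sigma}\,\ell(\boldsymbol\sigma^T\mathbf w_v),\qquad t^2=\mathbb E_v\|\mathbf w_v\|^2 .$$

If $h$ satisfies all edges, the basis vectors $\mathbf w_v=\mathbf e_{h(v)}$ define a point of $H$ with $t=1$ and zero loss. Hence $P\le\delta C$.

For the other case, fix a small $\eta>0$ and set

$$\zeta=\eta^{10}/64,\qquad J=16T^2/\eta^4,\qquad\chi=\eta^2/(4J^2).$$

Take $\mathbf w\in H$. We may assume $\delta t^2\le1$, since $\Gamma(\delta)\le1$. Let

$$\mathcal V_0=\{v:\ \|\mathbf w_v\|_\infty\ge\eta,\ \|\mathbf w_v\|\le1/\eta\}.$$

We claim that $|\mathcal V_0|<\eta|\mathcal V|$. Suppose not. For $v\in\mathcal V_0$, call a coordinate *large* if its absolute value is at least $\eta/(4T)$. There are at most $J$ large coordinates. Call an edge inside $\mathcal V_0$ *good* if both of its maps are injective on the large coordinates. By properties 2 and 3, at least a fraction $\eta^2/2-J^2\chi=\eta^2/4$ of all edges are good.

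Consider a good edge $\{v,v'\}$ and a coordinate of $\mathbf w_v$ of absolute value at least $\eta$. By property 1, the sum over its fiber has absolute value at least $3\eta/4$. By (5.17), so does the sum over the matching fiber at $v'$. That fiber has at most one large coordinate, so it contains one of absolute value at least $\eta/2$.

Now label each $v\in\mathcal V_0$ with a uniformly random coordinate of absolute value at least $\eta/2$. There are at most $4/\eta^4$ choices, so each good edge is satisfied with probability at least $\eta^8/16$. The expected fraction of satisfied edges is at least $\zeta$. This contradiction proves the claim.

It follows that $\|\mathbf w_v\|_\infty<\eta$ for all but a fraction $\eta+\eta^2/\delta$ of the vertices. The mean central limit theorem [7] bounds the Wasserstein distance between $\boldsymbol\sigma^T\mathbf a$ and $\|\mathbf a\|Z_\infty$ by $\sum|a_i|^3/\|\mathbf a\|^2\le\|\mathbf a\|_\infty$. Since $\ell$ is 1-Lipschitz,

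$$\mathbb E_v\mathbb E_{\boldsymbol\sigma}\,\ell(\boldsymbol\sigma^T\mathbf w_v)\ge\mathbb E_v\psi_\infty(\|\mathbf w_v\|)-2\eta-\frac{\eta^2}\delta\ge\psi_\infty(t)-2\eta-\frac{\eta^2}\delta .$$

The last step uses that $\psi_\infty$ is convex and non-increasing. For $\eta$ small enough, $F(\mathbf w)/C\ge\delta t^2+\psi_\infty(t)-\epsilon\ge\Gamma(\delta)-\epsilon$. $\square$

Thus a single function $\Gamma$ describes both the duality gap and the limit of polynomial time approximation.

**5.2 How Much Time Does Ratio $r$ Require?** Consider 3-CNF formulas with $M$ clauses. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\nu M$ clauses. By the PCP theorem [1], it is NP-hard for some $\nu\in(0,1)$. Randomized *Gap-ETH* [6, 12] asserts that, for some $\nu,c_0>0$, no bounded error algorithm solves it in time $O(2^{c_0M})$.

**THEOREM 5.2.** *Under randomized Gap-ETH there is a constant $c>0$ such that, for every fixed $r\ge1$, no algorithm achieves ratio $r$ for problem (2.1) in time $2^{cC/r^{3/2}}\mathrm{poly}(n,C)$. Moreover, ratio $C^{2/3-\epsilon}$ is NP-hard for every fixed $\epsilon\in(0,\frac23)$. Both statements hold with sparsity $s=3$.*

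*Proof.* As in [9], we first make the constraints invariant under negation. Introduce a global variable $z$. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal triples $(l_1,l_2,y)$ and $(\neg y,l_3,z)$, where $y$ is a fresh variable.

A satisfying assignment extends to all $2M$ triples, with $z$ false. Conversely, any assignment can be complemented so that $z$ is false, and then each violated clause yields a violated triple.

If variable $j$ occurs $o_j$ times in the triples, represent its two literals by $\pm\mathbf e_j/(3\sqrt{o_j})$. Fix an integer $q\ge1$. For each triple with vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3$ and each $\tau\in\{0,\frac1{2q},\frac2{2q},\dots,1\}$, create the samples

$$(5.18)\qquad\mathbf v_1-\tau(\mathbf v_2+\mathbf v_3),\qquad\mathbf v_2-\tau(\mathbf v_1+\mathbf v_3).$$

They have norm at most $1$ and at most three non-zero features. There are $n=4M(2q+1)\le12Mq$ of them. Set $C=Mq^3$, and write $u_h=\mathbf w^T\mathbf v_h$ for $h=1,2,3$.

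Suppose the formula is satisfiable. Take $w_j=\pm3\sqrt{o_j}$ according to a satisfying assignment. In each triple the $u_h$ are $\pm1$ and not all equal. So $u_2+u_3$ is $0$ or $-2u_1$, and $|u_1-\tau(u_2+u_3)|\ge1$. The second family in (5.18) behaves in the same way. The loss vanishes, and $P\le\frac92\sum o_j=27M$.

Now suppose every assignment violates at least $\nu M$ clauses. We show that $P\ge\nu Mq^2/48$. It suffices to consider $\mathbf w$ with $\|\mathbf w\|^2\le\nu Mq^2$.

The signs of $\mathbf w$ define an assignment, so at least $\nu M$ triples have all $u_h\ge0$ or all $u_h\le0$. The sum of $u_1^2+u_2^2+u_3^2$ over all triples equals $\|\mathbf w\|^2/9$. Hence at least $\nu M/2$ of these triples also have $u_1^2+u_2^2+u_3^2\le q^2/2$.

Consider such a triple, and assume by symmetry that $|u_1|\le|u_2|$. The function $\tau\mapsto u_1-\tau(u_2+u_3)$ has a zero in $[0,1]$, and its slope is at most $q$ in absolute value. At the nearest grid point its absolute value is at most $\frac12$. So the triple has a sample with loss at least $\frac12$, and

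$$F(\mathbf w)\ge\frac Cn\cdot\frac{\nu M}4\ge\frac{\nu Mq^2}{48}.$$

The two cases differ by a factor $\nu q^2/1296$. For $q=\lceil37\sqrt{r/\nu}\,\rceil$ this factor exceeds $r$, and $C/r^{3/2}\le(38/\sqrt\nu)^3M$. A small enough $c$, independent of $r$, would therefore contradict Gap-ETH.

For the second statement take $q=M^j$. The factor is then $\Omega(C^{2j/(3j+1)})$, and a large fixed $j$ completes the proof. $\square$

## 6 Conclusions

We determined the worst gap of the Lagrangian dual that *Zhao et al.* used to analyze CPMMC. For $1\le d\le C/24$, the extremal data with dual value at most $d$ are uniform on a sphere in $\mathbb R^{\lfloor2d\rfloor}$, and for every $C\ge24$ the circle gives the largest ratio. Although the gap is large, rounding the dual attains the best polynomial time guarantee as a function of $P/C$, unless NP-hard problems can be solved efficiently. With more time, the optimal exponent for a large ratio $r$ is $\Theta(C/r^{3/2})$ under Gap-ETH.

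We have not determined the exact gap outside the stated range, or the exact constants for balance parameters $0<l<n$. In particular, it remains open whether the circle is also the worst dataset for $C<24$.

### References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[2] A. Avidor and U. Zwick. Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT. In *APPROX-RANDOM*, 2005.

[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3, 2002.

[4] J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

[5] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

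[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC report TR16-128, 2016.

[7] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

[8] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

[9] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM Journal on Optimization*, 18, 2007.

[12] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

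[13] M. McCoy and J. A. Tropp. Two proposals for robust PCA using semidefinite programming. *Electronic Journal of Statistics*, 5, 2011.

[14] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[15] R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. In *STOC*, 2008.

[16] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23, 1998.

[17] H. Valizadegan and R. Jin. Generalized maximum margin clustering and unsupervised kernel learning. In *Advances in Neural Information Processing Systems 19*, 2007.

[18] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. In *Advances in Neural Information Processing Systems*, 2004.

[19] B. Zhao, F. Wang, and C. Zhang. Efficient maximum margin clustering via cutting plane algorithm. In *SIAM International Conference on Data Mining*, 2008.
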